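\documentclass{article}
\title{\textsc{Asymptotically Optimal Control of Large Gaussian\\ Switched Systems under Arbitrary Switching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{fullpage,amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Mset}{\langle M\rangle}
\renewcommand{\Re}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\trn}{\operatorname{tr}_n}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\maketitle

\begin{abstract}
We consider the linear-quadratic control of discrete-time switched systems whose current mode is arbitrary and hidden from the controller. We solve this min-max problem asymptotically for centered Gaussian system matrices. There are $M\geq2$ exchangeable, possibly correlated modes, the cost weights are identities, and the state dimension $n$ tends to infinity with $M$ fixed and a fixed rational ratio $\nu$ of inputs to states. Unless the optimal cost diverges, \emph{one linear gain} suffices. The Riccati gain designed for uniformly random switching stabilizes the system under every switching signal. For each $\eps>0$, it is also $\eps$-optimal against worst-case switching, among all causal policies, from all but an exponentially small fraction of unit initial states. For independent modes whose state matrices have entries of variance $a^2/n$, the best worst-case growth rate converges almost surely to
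\[
a\sqrt{\max\{0,\,1-\nu/(M-1)\}},
\]
which gives a sharp stabilizability threshold. When the cost stays bounded, path-complete inequalities on De Bruijn graphs of order independent of $n$ certify these guarantees. In contrast, for independent modes and $\nu<M-1$, quadratic path-complete certificates of bounded size do not reach the threshold.
\end{abstract}

\section{Introduction}

A discrete-time switched linear system follows, at each step, one of $M$ linear laws
\[
x_{k+1}=A_ix_k+B_iu_k.
\]
Suppose that the environment chooses the mode $i$, and that the controller must act before seeing it. A policy is then judged by its largest total cost over all mode sequences. The best such cost from a given state is the \emph{optimal value function} $J^*$.

For a quadratic cost, a Riccati equation gives the optimal controller when there is one mode, and also when the modes are drawn independently at random and the cost is averaged~\cite{dekoning}. Arbitrary switching is much harder. Approximating the worst-case growth rate is NP-hard even without inputs~\cite{tb}, and linear feedback can fail to stabilize a stabilizable system~\cite{bms}.

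Ninite, Banse, Berger and Jungers~\cite{nbbj} bound $J^*$ from above through matrix inequalities attached to a path-complete graph. They leave open how to guarantee the accuracy of these bounds in the controlled case, and whether other classes of policies would do better. They also test the autonomous version of their method on random matrices. At a fixed graph order, their accuracy factor is worse in the higher-dimensional tests~\cite[Table~1]{nbbj}.

In this work, we determine what happens for large Gaussian systems. Throughout, the modes are centered and exchangeable, their number is fixed, the ratio of inputs to states is a fixed rational number, and the cost weights are identities. In this regime, \emph{worst-case switching is asymptotically no more costly than random switching}, except possibly from an exponentially small set of initial states. Whenever the optimal cost stays bounded, the Riccati gain of the averaged problem is robustly stabilizing. Outside the exceptional set, neither nonlinearity nor memory improves on it in the limit.

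\paragraph{Outline}
Section~\ref{sec:problem} describes the model. Section~\ref{sec:tools} recalls the Riccati lower bound and collects the random matrix estimates. Section~\ref{sec:main} proves that the Riccati gain is robustly stabilizing and asymptotically optimal at typical states, unless the optimal cost diverges (Theorem~\ref{thm:main}). Section~\ref{sec:threshold} computes the limiting optimal growth rate for independent modes (Theorem~\ref{thm:threshold}). Section~\ref{sec:graphs} shows that the order of a certifying graph need not grow with the dimension (Theorem~\ref{thm:debruijn}), but that, for independent modes, its size must diverge at the threshold (Theorem~\ref{thm:gap}).

\paragraph{Related work}
Path-complete graphs were introduced in~\cite{ajpr}, where the general accuracy guarantee requires a De Bruijn order that grows like $\log n$. They were used for stabilization in~\cite{drajj}, and an exact hierarchy for stabilizability is given in~\cite{aldrg}. The framework of~\cite{nbbj} is extended to general graphs in~\cite{nbbj2}. These works apply to every system. We restrict the class of systems, and in return identify the limiting optimal cost and a controller that attains it.

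The loss of mean-square stabilizability under random parameters is the \emph{uncertainty threshold principle} of~\cite{akg}. Mean-square stability does not imply stability under arbitrary switching: in general, the two growth rates are only within a factor $\sqrt M$ of each other~\cite{bn}.

From random matrix theory, we use strong convergence~\cite{ht,schultz,vh}, the Haagerup--Bo\.zejko inequality~\cite{bs} and the $S$-transform~\cite{ns}. Lemma~\ref{lem:unfold} is a version of the known fact that powers of a circular element behave like products of free copies; see~\cite{hl}. For independent modes without inputs, the agreement of the worst-case and mean-square growth rates follows readily from these tools (see also~\cite{ks}), and we do not claim it as new. With inputs, the gain is a non-polynomial function of all the modes, so the closed-loop matrices are neither Gaussian nor independent. To the best of our knowledge, the min-max control problem has not been solved before in this regime.

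\paragraph{Notations}
We write $\Mset=\{1,\dots,M\}$. Words $w$ are finite sequences of modes, $|w|$ is the length and $\emptyset$ is the empty word. For matrices $F_i$ and $w=i_1\cdots i_l$, we let $F_w=F_{i_l}\cdots F_{i_1}$. The symbol $\avg$ denotes a uniform average. We write $\|X\|$ for the operator norm, $X^*$ for the adjoint, $\trn=\frac1n\operatorname{tr}$, and $\|X\|_2=(\trn X^*X)^{1/2}$.

\section{Problem statement}\label{sec:problem}

\subsection{Switched systems and value function}

Consider the system and the cost
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\sigma(k)}x_k+B_{\sigma(k)}u_k,\qquad c(x,u)=|x|^2+|u|^2,
\end{equation}
with $x_k\in\Re^n$, $u_k\in\Re^m$ and $\sigma(k)\in\Mset$. A \emph{causal policy} chooses $u_k$ as an arbitrary function of $x_0$ and $\sigma(0),\dots,\sigma(k-1)$. For a given $x_0$, it is a family of inputs $(u_w)$ indexed by words. It produces the \emph{trajectory}
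\[
x_\emptyset=x_0,\qquad x_{wi}=A_ix_w+B_iu_w.
\]

\begin{definition}[Optimal value and growth rate]
The optimal value $J^*(x_0)$ is the infimum, over causal policies, of $\sup_\sigma\sum_{k\geq0}c(x_k,u_k)$. The same supremum for the policy $u=Kx$ is denoted by $J^K(x_0)$. The optimal growth rate $\rho^*$ is the infimum of the numbers $\gamma>0$ for which some causal policy and some $C$ ensure $|x_k|\leq C\gamma^k|x_0|$ for all $x_0$, $\sigma$ and $k$.
\end{definition}

In~\cite{nbbj}, the infimum is taken over static feedback laws. That value lies between $J^*$ and every $J^K$, so our results apply to it too.

\subsection{Gaussian switched systems}

Fix $M\geq2$, a positive rational number $\nu$ with denominator $p$, gains $a,b>0$, and correlations $\theta_A,\theta_B\in[0,1]$. The dimension $n$ tends to infinity through the multiples of $p$, and $m=\nu n$. We set
\begin{equation}\label{eq:model}
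A_i=a\big(\sqrt{\theta_A}\,G_0+\sqrt{1-\theta_A}\,G_i\big),\qquad
B_i=b\big(\sqrt{\theta_B}\,G'_0+\sqrt{1-\theta_B}\,G'_i\big),
\end{equation}
where all entries of $G_0,\dots,G_M\in\Re^{n\times n}$ and $G_0',\dots,G'_M\in\Re^{n\times m}$ are independent with law $\mathcal N(0,1/n)$. This describes a random nominal plant with $M$ random perturbations. The case $\theta_B=1$ gives a common input matrix, and $\theta_A=\theta_B=0$ gives \emph{independent modes}. The matrices are drawn once. Both the policy and the switching signal may depend on them.

All constants below are deterministic and independent of $n$. A statement holds \emph{eventually} if, almost surely, it holds for all large $n$. It holds for \emph{typical} $x$ if, for some $c>0$, it eventually holds on a subset of the unit sphere of normalized measure at least $1-e^{-cn}$.

By concentration on the real or complex sphere~\cite{versh}, a fixed Hermitian matrix $Y$ and a uniform unit vector $x$ satisfy
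\begin{equation}\label{eq:levy}
\mathbb P\big(|x^*Yx-\trn Y|>\eps\|Y\|\big)\leq2e^{-c\eps^2n}
\end{equation}
for an absolute constant $c>0$.

\subsection{Path-complete graphs}

Consider a finite directed graph with edges $(\alpha,\beta,i)$ labeled by modes. It is \emph{complete} if each node has an outgoing edge with each label, and \emph{co-complete} if the same is true of incoming edges. The inequalities of~\cite{nbbj} ask for gains $K_\alpha$ and matrices $P_\alpha\succeq0$ such that
\begin{equation}\label{eq:pc}
P_\alpha\succeq I+K_\alpha^\top K_\alpha+(A_i+B_iK_\alpha)^\top P_\beta(A_i+B_iK_\alpha)
\quad\text{for every edge }(\alpha,\beta,i).
\end{equation}
On a complete graph, they imply $J^*(x)\leq\min_\alpha x^\top P_\alpha x$. On a co-complete graph with a common gain $K$, they imply $J^K(x)\leq\max_\alpha x^\top P_\alpha x$; see~\cite[Theorems~1 and~3]{nbbj}.

The De Bruijn graphs of order $l$ have the words of length $l$ as nodes. In the \emph{primal} graph, which is complete, $(w,w',i)$ is an edge if $w'$ is a suffix of $wi$. In the \emph{dual} graph, which is co-complete, $(w,w',i)$ is an edge if $w$ is a prefix of $iw'$.

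\section{Riccati lower bound and random matrix estimates}\label{sec:tools}

\subsection{The averaged problem}

Let $P_0=0$ and define
\[
x^\top P_{H+1}x=\min_u\Big\{c(x,u)+\avg_{i}\,(A_ix+B_iu)^\top P_H(A_ix+B_iu)\Big\}.
\]
The following facts are classical~\cite{dekoning} and hold for any system~\eqref{eq:sys}.

\begin{proposition}[Lower bound]\label{prop:riccati}
For all $H$ and $x_0$,
\[
x_0^\top P_Hx_0=\min_{(u_w)}\sum_{k<H}\avg_{|w|=k}c(x_w,u_w)\leq J^*(x_0),
\]
and the minimizer is linear in $x_0$. Suppose that $(P_H)$ is bounded. It then has a limit $P\succeq I$, and the \emph{Riccati gain}
\[
K=-\big(I+\avg_iB_i^\top PB_i\big)^{-1}\avg_iB_i^\top PA_i
\]
minimizes the infinite-horizon averaged cost, with value $x_0^\top Px_0$. The matrices $F_i=A_i+B_iK$ satisfy
\begin{equation}\label{eq:lyap}
P=I+K^\top K+\avg_iF_i^\top PF_i.
\end{equation}
\end{proposition}

\begin{proof}
The equality follows by dynamic programming, and an average is at most a supremum. The sequence $(P_H)$ is nondecreasing, and passing to the limit gives~\eqref{eq:lyap}. Iterating~\eqref{eq:lyap} shows that the averaged cost of $K$ is at most $x_0^\top Px_0$. Every policy has averaged cost at least $x_0^\top P_Hx_0$ for all $H$.
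\end{proof}

\subsection{Polynomials in the system matrices}

We use two published results. Let $g_1,\dots,g_r$ be independent $N\times N$ matrices with i.i.d.\ centered Gaussian entries of variance $1/N$, either all real or all circularly symmetric complex. Let $c_1,\dots,c_r$ be a free circular family in a $C^*$-algebra with a faithful trace $\tau$. The trace of a product of the $c_e$ and $c_e^*$ is the number of noncrossing pairings of its factors in which every pair has the form $\{c_e,c_e^*\}$~\cite{ns}.
\begin{itemize}
\item[(F1)] For every $*$-polynomial with matrix coefficients, the normalized trace and the operator norm at $(g_e)$ converge almost surely to those at $(c_e)$ as $N\to\infty$. The trace also converges in expectation. See~\cite{voi,ht} for the complex case, \cite{schultz} for the real case, and~\cite[Section~2]{vh}.
\item[(F2)] A scalar $*$-polynomial $y$ of degree at most $d$ in $(c_e)$ satisfies $\|y\|\leq(d+1)^{3/2}\tau(y^*y)^{1/2}$. This follows by Cauchy--Schwarz from the Haagerup--Bo\.zejko bound $\|y_k\|\leq(k+1)\tau(y_k^*y_k)^{1/2}$ on the $k$th Wigner chaos~\cite{bs}.
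\end{itemize}

A \emph{monomial} is a product, of compatible sizes, of the letters $A_i,B_i,A_i^\top,B_i^\top$. A \emph{polynomial} is a block matrix whose blocks are real linear combinations of monomials. Its coefficients and its number of blocks do not depend on $n$.

\begin{lemma}\label{lem:rd}
Let $X$ be a polynomial of degree at most $d$. Then $\|X\|_2$ and $\|X\|$ converge almost surely to constants $[X]_2$ and $[X]_\infty$, and
\begin{equation}\label{eq:rd}
[X]_\infty\leq\sqrt p\,(d+1)^{3/2}[X]_2.
\end{equation}
If $X$ is $n\times n$, then $\trn X$ also converges almost surely to a constant.
\end{lemma}

\begin{proof}
Cut all matrices into square blocks of size $N=n/p$ and apply (F1). If $y_{rs}$ are the entries of the limiting matrix of operators, (F2) gives
\[
[X]_\infty^2\leq\sum_{r,s}\|y_{rs}\|^2\leq(d+1)^3\sum_{r,s}\tau(y_{rs}^*y_{rs})=p(d+1)^3[X]_2^2.\qedhere
\]
\end{proof}

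\subsection{Unfolding in time}

Read a monomial from right to left, starting at height $0$. Each untransposed letter raises the height by one, and each transposed letter lowers it by one. The final height is the \emph{grade} of the monomial. A letter that moves between heights $k$ and $k+1$ has \emph{level} $k$. A polynomial has grade $g$ if all its monomials do.

For $k\in\mathbb Z$, let $(A_i^{[k]},B_i^{[k]})_{i\in\Mset}$ be independent copies of~\eqref{eq:model}, built from \emph{complex} Gaussian entries of the same variance. We view them as a time-varying system, called the \emph{unfolded model}. The \emph{unfolding} $\widehat X$ of $X$ replaces each letter by the copy at its level, and transposes by adjoints. For instance,
\[
A_2B_1B_1^\top A_1\quad\text{becomes}\quad A_2^{[1]}B_1^{[0]}B_1^{[0]*}A_1^{[0]}.
\]
Let $\widehat X^{[k]}$ be $\widehat X$ with all levels increased by $k$. If $Y$ has grade $g$, then $\widehat{XY}=\widehat X^{[g]}\widehat Y$.

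\begin{lemma}\label{lem:unfold}
If a polynomial $X$ has a grade, then $\|\widehat X\|_2\to[X]_2$ and $\|\widehat X\|\to[X]_\infty$ almost surely. If $X$ is $n\times n$ of grade $0$, then $\trn\widehat X$ and $\trn X$ have the same limit.
\end{lemma}

\begin{proof}
Expand the limiting trace of a monomial of grade $0$ over blocks and over noncrossing pairings. In a contributing pairing, each pair has one transposed and one untransposed letter. The letters lying between them are paired among themselves, so they have total grade $0$. The two letters therefore have the same level. Hence the same pairings contribute before and after unfolding, with the same weights, and the limiting traces agree.

Apply this to $(X^\top X)^k$, whose unfolding is $(\widehat X^*\widehat X)^k$. The case $k=1$ gives the first assertion. Since $\tau$ is faithful, the moments determine the norm of the limiting operator, and (F1) gives the second.
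\end{proof}

\begin{remark}\label{rem:calculus}
The existence and the equality of these limits extend to expressions that also involve continuous functions of symmetric matrices of grade $0$. Indeed, all spectra are eventually bounded. Each such function can thus be replaced by the same polynomial in both models, with an arbitrarily small error in operator norm. Inverses are allowed when the spectra stay away from $0$. Since the limits are deterministic, estimates in probability in the unfolded model suffice to bound them.\hfill$\triangleleft$
\end{remark}

\section{Asymptotic optimality of the Riccati gain}\label{sec:main}

We now state the main result. The matrices $P$, $K$ and $F_i$ are those of Proposition~\ref{prop:riccati}.

\begin{theorem}\label{thm:main}
For every choice of the parameters in~\eqref{eq:model}, exactly one of the following holds.
\begin{itemize}
\item[\rm(A)] There are constants $C$, $\rho<1$ and $J_\infty\geq1$ such that, eventually, the Riccati gain $K$ exists and
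\begin{equation}\label{eq:decay}
\|F_w\|\leq C\rho^{|w|}\quad\text{for all words }w.
\end{equation}
Moreover, for every $\eps>0$ and typical $x$,
\begin{equation}\label{eq:sandwich}
J_\infty-\eps\leq x^\top Px\leq J^*(x)\leq J^K(x)\leq J_\infty+\eps.
\end{equation}
\item[\rm(B)] For every $H$, we have $J^*(x)\geq H$ for typical $x$.
\end{itemize}
\end{theorem}

The stability estimate~\eqref{eq:decay} covers all initial states and all switching signals. Only the optimality statement is restricted to typical states.

The proof has three steps. We first decide when $\|P\|$ stays bounded. We then approximate $K$ exponentially well by polynomials that treat the modes symmetrically at each level. This symmetry gives all closed-loop products of a given length the same limiting norm $\|\cdot\|_2$, and~\eqref{eq:rd} turns this into a bound on their operator norms.

\subsection{Boundedness of the Riccati solution}

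For a horizon $T$, define the polynomials $\calA=\calA_T$ and $\calB=\calB_T$ by
\[
(M^{-T/2}x_w)_{|w|=T}=\calA x_0+\calB u,\qquad u=(M^{-|w|/2}u_w)_{|w|<T}.
\]
Let $\kappa=1/(1+[\calB]_\infty^2)$. Applying $d$ steps of gradient descent to the terminal cost $|\calA x_0+\calB u|^2$ gives
\[
X_{T,d}=(I-\kappa\calB\calB^\top)^d\calA=\calA+\calB U_{T,d},\qquad
U_{T,d}=-\kappa\calB^\top\sum_{j<d}(I-\kappa\calB\calB^\top)^j\calA.
\]
Thus $X_{T,d}$ is a polynomial of grade $T$, and it is the terminal-state map of the causal policy $u=U_{T,d}x_0$. We have $t(1-\kappa t)^{2d}\leq1/(2\kappa d)$ on $[0,1/\kappa]$. Writing $\calA=(\calA+\calB U)-\calB U$, we obtain eventually, for every matrix $U$,
\begin{equation}\label{eq:descent}
\|X_{T,d}\|_2\leq\|\calA+\calB U\|_2+\frac{\|U\|_2}{\sqrt{2\kappa d}}.
\end{equation}
We will see that case (A) is characterized by the deterministic condition
\begin{equation}\label{eq:crit}
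[X_{T,d}]_2<1\quad\text{for some }T,d\geq1.
\end{equation}

\begin{proposition}\label{prop:dichotomy}
If~\eqref{eq:crit} holds, then eventually $P$ exists and $\|P\|\leq C$ for a constant $C$. Otherwise, almost surely, $\liminf_n\trn P_H\geq H$ for every $H$.
\end{proposition}

\begin{proof}
Assume~\eqref{eq:crit}. Write $X=X_{T,d}$, with degree at most $d'$ and blocks $M^{-T/2}X_w$. Running the corresponding policy $r$ times in a row gives a terminal-state map $X^{(r)}$ with blocks $M^{-rT/2}X_{w_r}\cdots X_{w_1}$.

The unfolding $\widehat X$ is given by the same formula as $X$, applied to the time-varying system. It involves only the levels $0,\dots,T-1$. Multiplying all matrices of level $T-1$ on the left by a unitary $O$ preserves their joint law and maps $\widehat X_w$ to $O\widehat X_w$. Hence $\Exp\widehat X_w\widehat X_w^*=\chi_wI$ for scalars $\chi_w$. The $r$ factors in an unfolded block of $X^{(r)}$ use disjoint levels, so they are independent. Therefore
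\[
\Exp\|\widehat{X^{(r)}}\|_2^2=\big(\avg_w\chi_w\big)^r=\big(\Exp\|\widehat X\|_2^2\big)^r.
\]
By Lemmas~\ref{lem:rd} and~\ref{lem:unfold},
\[
[X^{(r)}]_\infty\leq\sqrt p\,(rd'+1)^{3/2}[X]_2^r<\tfrac12
\]
for a suitable $r$. Eventually, this policy thus ensures $\avg_{|w|=rT}|x_w|^2\leq\frac14|x_0|^2$ for all $x_0$. Its averaged cost over these $rT$ steps is at most $C'|x_0|^2$, since all its maps are polynomials. Repeating it forever gives $P_H\preceq\frac43C'I$ for all $H$.

Now assume that~\eqref{eq:crit} fails. Let $U_H$ be the optimal input map for $P_H$, and let $U_T$ be its part indexed by $|w|<T$. Then
\[
\trn P_H=1+\sum_{T=1}^{H-1}\|\calA_T+\calB_TU_T\|_2^2+\|U_H\|_2^2.
\]
Comparison with the zero input shows that $\|P_H\|$, and hence each $\|U_T\|_2$, is eventually bounded. Let $n\to\infty$ and then $d\to\infty$ in~\eqref{eq:descent}. Each term of the sum has lower limit at least $1$, which proves the claim.
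\end{proof}

\subsection{Polynomial approximation of the gain}

To use~\eqref{eq:rd} on long products, we must approximate $K$ accurately while controlling the degree. We do so by expressing $K$ through a single inverse on the tree of words. Approximating such an inverse by polynomials is a classical device for band matrices~\cite{dms}.

\begin{proposition}\label{prop:gain}
Assume~\eqref{eq:crit}. Then $\trn P$ converges almost surely to a constant $J_\infty$. Moreover, there are constants $C$ and $\vartheta<1$, and polynomials $K_d$ of grade $0$ and degree at most $2d$, such that:
\begin{itemize}
\item[\rm(i)] eventually, $\|K-K_d\|\leq C\vartheta^d$ for all $d\geq1$;
\item[\rm(ii)] $\widehat K_d$ is unchanged when the modes are permuted at any one level.
\end{itemize}
\end{proposition}

\begin{proof}
Eventually $I\preceq P\preceq CI$, with $C>1$. By~\eqref{eq:lyap},
\begin{equation}\label{eq:ms}
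\|K\|^2\leq C,\qquad\avg_iF_i^\top PF_i\preceq\theta^2P,\qquad\theta^2\coloneqq1-1/C.
\end{equation}
On square-summable families $(\xi_w,\upsilon_w)\in\Re^n\times\Re^m$ indexed by all words, define the operator $D$ by
\[
D(\xi,\upsilon)_\emptyset=\xi_\emptyset,\qquad
D(\xi,\upsilon)_{wi}=\xi_{wi}-M^{-1/2}(A_i\xi_w+B_i\upsilon_w).
\]
Its norm is eventually bounded. We have $D(\xi,K\xi)=(I-\calF)\xi$, where $(\calF\xi)_\emptyset=0$ and $(\calF\xi)_{wi}=M^{-1/2}F_i\xi_w$. By~\eqref{eq:ms}, $\calF$ has norm at most $\theta$ for the norm $(\sum_w\xi_w^\top P\xi_w)^{1/2}$. Hence $D$ has a right inverse of bounded norm, and eventually
\[
c_1I\preceq DD^\top\preceq c_2I
\]
for constants $0<c_1<c_2$.

Let $\iota x$ be the family equal to $x$ at $\emptyset$ and to $0$ elsewhere. Under the scaling $(\xi_w,\upsilon_w)=M^{-|w|/2}(x_w,u_w)$, the solutions of $D\zeta=\iota x$ are exactly the trajectories from $x$ with finite averaged cost. That cost is $\|\zeta\|^2$. The unique solution of least norm is $D^\top(DD^\top)^{-1}\iota x$. By Proposition~\ref{prop:riccati},
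\[
P=\iota^\top(DD^\top)^{-1}\iota,\qquad K=\pi D^\top(DD^\top)^{-1}\iota,
\]
where $\pi(\xi,\upsilon)=\upsilon_\emptyset$. In these formulas, replace $(DD^\top)^{-1}$ by
\[
c_2^{-1}\sum_{j<d}(I-DD^\top/c_2)^j.
\]
This changes it by at most $c_1^{-1}\vartheta^d$, where $\vartheta=1-c_1/c_2$. The resulting matrices are finite sums over closed walks from the root, so they are polynomials. The first approximates $P$, and Lemma~\ref{lem:rd} then shows that $\trn P$ converges to a constant. We take the second as $K_d$, which gives (i).

Along a walk, an untransposed letter moves one step away from the root, and a transposed letter moves one step towards it. Height therefore equals depth in the tree. So $K_d$ has grade $0$, and $\widehat K_d$ is given by the same formula with $A_i^{[|w|]},B_i^{[|w|]}$ on the edge from $w$ to $wi$. Permuting the modes at level $k$ conjugates this operator by the tree automorphism that permutes the $(k+1)$th letter of every word. This automorphism fixes the root, which proves (ii).
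\end{proof}

\subsection{From random to arbitrary switching}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two cases exclude each other. If~\eqref{eq:crit} fails, Propositions~\ref{prop:riccati} and~\ref{prop:dichotomy}, together with~\eqref{eq:levy} applied to $P_{H+1}$, give (B). Assume~\eqref{eq:crit} from now on, and let $F^d_i=A_i+B_iK_d$.

\medskip\noindent\textbf{Step 1: all words have the same limiting cost.}
For $w=i_0\cdots i_{l-1}$, the unfolding of $F^d_w$ is the ordered product of the matrices
\[
A_{i_k}^{[k]}+B_{i_k}^{[k]}\widehat K_d^{[k]},\qquad k=0,\dots,l-1.
\]
At each level $k<l$, exchange the modes $i_k$ and $1$. This preserves the law of the unfolded model, and it fixes every $\widehat K_d^{[k]}$ by Proposition~\ref{prop:gain}(ii). By Lemma~\ref{lem:unfold}, $[F^d_w]_2$ and $[K_dF^d_w]_2$ depend on $w$ only through $l$.

Letting $d\to\infty$, we find that $\|F_w\|_2$ and $\|KF_w\|_2$ converge almost surely to constants that depend only on $l$. By~\eqref{eq:ms}, $\avg_{|w|=l}F_w^\top F_w\preceq\theta^{2l}P$. Hence, for \emph{every} word $w$ of length $l$,
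\begin{equation}\label{eq:each}
\lim_n\|F_w\|_2\leq\sqrt C\,\theta^l.
\end{equation}

\medskip\noindent\textbf{Step 2: stability.}
By Proposition~\ref{prop:gain}(i) and telescoping, there is a constant $C_1$ such that eventually $\|F_w-F_w^d\|\leq C_1^{l}\vartheta^d$ for all $d$ and all words $w$, where $l=|w|$. Choose an integer $q\geq1$ with $C_1\vartheta^q\leq\theta$, and take $d=ql$. The error is then at most $\theta^l$, and $F_w^d$ has degree at most $l(2ql+1)$. From~\eqref{eq:rd} and~\eqref{eq:each}, we get for $l\geq1$
\[
\limsup_n\|F_w\|\leq\theta^l+\sqrt p\,(2ql^2+l+1)^{3/2}(\sqrt C+1)\theta^l\leq C_2l^3\theta^l.
\]
Fix $l_0$ for which the right-hand side is less than $1/2$. Eventually, all $M^{l_0}$ products of length $l_0$ have norm at most $1/2$, and the shorter ones are bounded. Cutting an arbitrary word into pieces of length $l_0$ gives~\eqref{eq:decay}.

\medskip\noindent\textbf{Step 3: optimality.}
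Let $Q_K=I+K^\top K$. For $|w|=l$, set
\begin{equation}\label{eq:Y}
Y_w=\sum_{v\text{ prefix of }w}F_v^\top Q_KF_v,
\end{equation}
where the prefixes include $\emptyset$ and $w$. By~\eqref{eq:decay}, eventually
\[
J^K(x)\leq\max_{|w|=l}x^\top Y_wx+C_3\rho^{2l}\quad\text{for all unit }x.
\]
By Step~1, the limit of $\trn Y_w$ is the same for all words of length $l$. Iterating~\eqref{eq:lyap} gives $\avg_wY_w\preceq P$, so this limit is at most $J_\infty$. Apply~\eqref{eq:levy} to $P$ and to the $M^l$ matrices $Y_w$. For each fixed $l$ and typical $x$,
\begin{equation}\label{eq:Ytyp}
x^\top Px\geq J_\infty-\eps,\qquad\max_{|w|=l}x^\top Y_wx\leq J_\infty+\eps/2.
\end{equation}
Choosing $l$ with $C_3\rho^{2l}\leq\eps/2$ and using Proposition~\ref{prop:riccati} yields~\eqref{eq:sandwich}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} remains true if the environment may choose, at each step, any pair in the convex hull of the $(A_i,B_i)$. The lower bounds persist. Under a linear gain, product norms and finite-horizon costs are convex in each step's choice separately, so their maxima are attained at the modes.\hfill$\triangleleft$
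\end{remark}

\section{Stabilizability threshold for independent modes}\label{sec:threshold}

For independent modes, the boundary between cases (A) and (B) is explicit. Define
\[
\bar\rho\coloneqq a\sqrt{\max\Big\{0,\,1-\frac{\nu}{M-1}\Big\}}.
\]

\begin{theorem}\label{thm:threshold}
Assume $\theta_A=\theta_B=0$.
\begin{itemize}
\item[\rm(i)] Case {\rm(A)} of Theorem~\ref{thm:main} holds if and only if $\bar\rho<1$.
\item[\rm(ii)] If $\bar\rho>1$, then eventually $J^*(x)=\infty$ for all $x\neq0$.
\item[\rm(iii)] Almost surely, $\rho^*\to\bar\rho$. Every rate $\gamma>\bar\rho$ is eventually achieved by a static linear gain.
\end{itemize}
\end{theorem}

\begin{example}
With two modes and half as many inputs as states, the threshold is $a=\sqrt2$. It is also $\sqrt2$ with three modes and as many inputs as states, although each mode alone could then be driven to zero in one step.\hfill$\triangleleft$
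\end{example}

For the proof, we study the averaged terminal cost. Assume $\nu<M-1$, and define $\Pi_T$ by
\[
x_0^\top\Pi_Tx_0=\min_{(u_w)}\avg_{|w|=T}|x_w|^2.
\]
Let $Z$ be the $Mn\times(n+m)$ matrix with block rows $M^{-1/2}[G_i\ \ G_i']$. Then $\Pi_0=I$, and dynamic programming gives
\begin{equation}\label{eq:schur}
W=Z^\top(I_M\otimes\Pi_T)Z,\qquad\Pi_{T+1}=a^2\big((W^{-1})_{11}\big)^{-1},
\end{equation}
where the index $11$ denotes the leading $n\times n$ block. The aspect ratio $\omega=(1+\nu)/M$ of $Z$ is less than $1$, so its extreme singular values tend to $1\pm\sqrt\omega>0$~\cite{by}. For fixed $T$, all matrices inverted in~\eqref{eq:schur} therefore have spectra in a fixed compact subset of $(0,\infty)$, in both models. In particular, the minimizing gains are eventually bounded, and Remark~\ref{rem:calculus} applies.

\begin{lemma}\label{lem:pi}
Assume independent modes and $\nu<M-1$. There are constants $C$ and $c_0\in(0,1]$, independent of $T$, such that for every $T$, almost surely
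\[
\bar\rho^{2T}\leq\lim_n\trn\Pi_T\leq C\bar\rho^{2T},
\]
and eventually $\Pi_T\succeq c_0\bar\rho^{2T}I$. The same holds for $\widehat\Pi_T$.
\end{lemma}

\begin{proof}
We work in the unfolded model. There, the matrix $Z$ in~\eqref{eq:schur} has level $0$ and is independent of $\widehat\Pi_T^{[1]}$.

Let $Y$ be a sequence of matrices whose limiting spectral law $\mu$ has compact support in $(0,\infty)$. Define $\eta_Y$ on $(0,1)$ by
\[
s=\int\frac{yt}{1+yt}\,d\mu(t),\qquad\eta_Y(s)=\frac{s}{y(1-s)},\qquad y>0.
\]
It extends continuously to $[0,1]$, with $\eta_Y(0)=\int t\,d\mu$ and $\eta_Y(1)=(\int t^{-1}d\mu)^{-1}$. In terms of the $S$-transform, $\eta_Y(s)=1/S_\mu(-s)$. We use three standard rules.
\begin{itemize}
\item Inversion gives $\eta_{Y^{-1}}(s)=1/\eta_Y(1-s)$. This follows from the definition.
\item If $Y$ is unitarily invariant, a principal block of relative size $h$ has $\eta(s)=\eta_Y(hs)$.
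\item If $Y$ is independent of $Z$, then $\eta_{Z^*YZ}(s)=(1-\omega s)\eta_Y(\omega s)$.
\end{itemize}
The last two follow from asymptotic freeness and the multiplicativity of the $S$-transform~\cite{voi,ns}. Indeed, a projection of trace $h$ has transform $(1+z)/(h+z)$. The matrix $Z$ is a Haar isometry times the independent factor $(Z^*Z)^{1/2}$, and $Z^*Z$ has limiting transform $1/(1+\omega z)$.

Applying these rules to~\eqref{eq:schur}, we get
\[
\eta_{\Pi_{T+1}}(s)=a^2\eta_W\Big(\frac{\nu+s}{1+\nu}\Big)
=a^2\Big(1-\frac{\nu+s}{M}\Big)\eta_{\Pi_T}\Big(\frac{\nu+s}{M}\Big).
\]
The map $s\mapsto(\nu+s)/M$ has the fixed point $s_*=\nu/(M-1)$. Hence
\[
\eta_{\Pi_T}(s)=\prod_{k=1}^Ta^2(1-s_k),\qquad s_k=s_*+M^{-k}(s-s_*)\leq\omega<1.
\]
Since $a^2(1-s_*)=\bar\rho^2$ and $s_k\to s_*$ geometrically, this product lies between $C^{-1}\bar\rho^{2T}$ and $C\bar\rho^{2T}$. For $s=0$ we have $s_k\leq s_*$, which gives the trace bounds. For $s=1$ we get $\lim_n\trn\widehat\Pi_T^{-1}\leq C\bar\rho^{-2T}$.

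Fix $\delta>0$ with $1-\delta>\omega$. By Markov's inequality, eventually at least $(1-\delta)n$ eigenvalues of $\widehat\Pi_T^{[1]}$ exceed $\lambda_T\coloneqq\delta\bar\rho^{2T}/(2C)$. Thus $W\succeq\lambda_TZ'^*Z'$, where $Z'$ consists of $M\lceil(1-\delta)n\rceil$ rows of $Z$, written in an eigenbasis of $I_M\otimes\widehat\Pi_T^{[1]}$. By independence, $Z'$ is again Gaussian, and its least singular value tends to $\sqrt{1-\delta}-\sqrt\omega>0$. A Schur complement of $W$ is at least $\lambda_{\min}(W)I$. This bounds $\widehat\Pi_{T+1}$ from below by a fixed multiple of $\bar\rho^{2T+2}I$. Remark~\ref{rem:calculus} transfers the estimates to $\Pi_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(i) Suppose first that $\nu<M-1$. If $\bar\rho<1$, choose $T$ with $\lim_n\trn\Pi_T<1$. The minimizing input map $U$ is eventually bounded, and $\|\calA+\calB U\|_2^2=\trn\Pi_T$. So~\eqref{eq:descent} gives~\eqref{eq:crit} for large $d$. If $\bar\rho\geq1$, then $P_H\succeq\sum_{T<H}\Pi_T$ gives $\liminf_n\trn P_H\geq H$ for all $H$. By Proposition~\ref{prop:dichotomy}, \eqref{eq:crit} fails.

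If $\nu\geq M-1$, choose a rational $\nu'\in(0,M-1)$ with $a^2(1-\nu'/(M-1))<1$. Along the dimensions for which $\nu'n$ is an integer, use only the first $\nu'n$ inputs. The previous argument provides a bounded $U$ with $\lim\|\calA+\calB U\|_2<1$ along this subsequence. Since $\|X_{T,d}\|_2$ converges along the full sequence, \eqref{eq:crit} follows again.

(ii) If $\bar\rho>0$, Lemma~\ref{lem:pi} shows that, for fixed $T$, eventually every trajectory satisfies
\begin{equation}\label{eq:growth}
\avg_{|w|=rT}|x_w|^2\geq(c_0\bar\rho^{2T})^r|x_0|^2\quad\text{for all }r.
\end{equation}
If $\bar\rho>1$, choose $T$ with $c_0\bar\rho^{2T}\geq1$. The averaged cost from any $x_0\neq0$ is then infinite, and so is the worst-case cost.

(iii) If $\bar\rho>0$, \eqref{eq:growth} gives $\liminf_n\rho^*\geq c_0^{1/(2T)}\bar\rho$ for every $T$. Hence $\liminf_n\rho^*\geq\bar\rho$ in all cases. Conversely, let $\gamma>\bar\rho$. By (i), the system $(A_i/\gamma,B_i/\gamma)$ is in case (A). By~\eqref{eq:decay}, its Riccati gain eventually achieves the rate $\gamma$ for the original system.
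\end{proof}

\section{Accuracy of the path-complete bounds}\label{sec:graphs}

The preceding theorems are probabilistic. For a given instance, one would like a certificate that can be checked. We now ask how large a graph this requires.

\subsection{De Bruijn graphs of dimension-free order}

\begin{theorem}\label{thm:debruijn}
Assume case {\rm(A)} of Theorem~\ref{thm:main}, and let $\eps>0$. There is an order $l$, independent of $n$, with the following properties.
\begin{itemize}
\item[\rm(i)] Eventually, \eqref{eq:pc} has a solution on the dual De Bruijn graph of order $l$, with all gains equal to $K$. Its bound $V(x)=\max_\alpha x^\top P_\alpha x$ satisfies $V(x)\leq x^\top Px+2\eps$ for typical $x$.
\item[\rm(ii)] Eventually, \eqref{eq:pc} is also feasible on the primal De Bruijn graph of order $l$.
\end{itemize}
\end{theorem}

Since $x^\top Px\leq J^*(x)\leq J^K(x)\leq V(x)$ for all $x$, part (i) gives a checkable approximation guarantee for the controlled problem. The two constructions below are those of~\cite[Theorem~2]{nbbj} and~\cite{ld}. The new input is that~\eqref{eq:decay} is uniform in $n$.

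\begin{proof}
(i) Let $(w,w',i)$ be an edge of the dual graph. By~\eqref{eq:decay} and~\eqref{eq:Y},
\[
Q_K+F_i^\top Y_{w'}F_i=Y_w+F_{iw'}^\top Q_KF_{iw'}\preceq Y_w+\eps_lQ_K,
\]
where $\eps_l=C'\rho^{2l}$. If $\eps_l<1$, the matrices $P_w=Y_w/(1-\eps_l)$ thus satisfy~\eqref{eq:pc}. For large $l$, the bound on $V$ follows from~\eqref{eq:Ytyp}.

(ii) Let $S_w=\sum_vF_vF_v^\top$, where $v$ runs over the suffixes of $w$. Then $I\preceq S_w\preceq C'I$, with $C'$ independent of $l$. For large $l$, every edge $(w,w',i)$ of the primal graph satisfies
\[
F_iS_wF_i^\top=S_{w'}-I+F_{wi}F_{wi}^\top\preceq\Big(1-\frac1{2C'}\Big)S_{w'}.
\]
Equivalently, $F_i^\top S_{w'}^{-1}F_i\preceq(1-\frac1{2C'})S_w^{-1}$. So $P_w=2C'^2\|Q_K\|S_w^{-1}$ and $K_w=K$ satisfy~\eqref{eq:pc}.
\end{proof}

\subsection{Conservativeness of graphs of bounded size}

The order in Theorem~\ref{thm:debruijn} depends on the parameters of the model. We show that this cannot be avoided, whatever graph and gains are used.

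\begin{definition}[Certificate]
Let $\Lambda\geq1$ and $\gamma>0$. A \emph{$(\Lambda,\gamma)$-certificate} is a complete graph with at most $\Lambda$ nodes, together with gains $K_\alpha$ and matrices $P_\alpha\succ0$, such that
\[
\Phi^\top P_\beta\Phi\preceq\Lambda^2\gamma^{2l}P_\alpha
\]
for every $l$ and every path of length $l$ from $\alpha$ to $\beta$. Here $\Phi$ is the product of the closed-loop matrices $A_i+B_iK_{\alpha'}$ over the edges $(\alpha',\beta',i)$ of the path.
\end{definition}

A solution of~\eqref{eq:pc} on a complete graph with at most $\Lambda$ nodes is a $(\Lambda,1)$-certificate. No bound is imposed on the gains or on the condition numbers of the $P_\alpha$.

\begin{theorem}\label{thm:gap}
Assume independent modes and $\nu<M-1$. For every $\Lambda\geq1$ there is $\eps>0$, depending only on $\Lambda$, $M$ and $\nu$, such that eventually no $(\Lambda,\gamma)$-certificate exists with $\gamma\leq(1+\eps)\bar\rho$.

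In particular, if $1/(1+\eps)\leq\bar\rho<1$, then eventually the Riccati gain stabilizes the system under arbitrary switching, while~\eqref{eq:pc} is infeasible on every complete graph with at most $\Lambda$ nodes.
\end{theorem}

\begin{remark}
The factor $\Lambda^2$ lets the theorem cover general graphs too. Consider a positive definite solution of the inequalities~\cite[(13)]{nbbj2} on a path-complete graph with $r$ nodes. There, gains are attached to nonempty sets of nodes, and these sets form a complete graph. Along any path of that graph, each member $\beta$ of the last set satisfies $\Phi^\top P_\beta\Phi\preceq P_\alpha$ for some member $\alpha$ of the first set. Summing the matrices within each set gives a $(2^r,1)$-certificate.\hfill$\triangleleft$
\end{remark}

The proof rests on the fact that a long optimal closed-loop product, normalized by $\bar\rho$, acts mostly on a small fraction of the directions. The next lemma provides this. Its martingale argument is inspired by the purification of quantum trajectories~\cite{mk}, but we need a statement that is uniform in $n$. Put $f(t)=t/(1+t)$.

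\begin{lemma}\label{lem:pure}
For every $M\geq2$ and $e>0$, there is $T$ with the following property. Let $V_i^k$, for $i\in\Mset$ and $0\leq k<T$, be complex square matrices of any size $n$, with $\avg_iV_i^{k*}V_i^k=I$. Let $z_0,\dots,z_{T-1}$ be independent uniform unit vectors of $\mathbb C^M$. Set $R_0=I$ and $R_{k+1}=(\sum_iz_{k,i}V_i^k)R_k$. Then $\Exp\trn f(R_T^*R_T)<e$.
\end{lemma}

\begin{proof}
The matrices $S_k=R_k^*R_k$ form a martingale. By concavity,
\[
e_k=\Exp\trn f(S_k)\quad\text{and}\quad h_k=\Exp\trn\log(I+S_k)
\]
are nonincreasing, and $0\leq h_k\leq\log2$. Fix $r\geq1$ with $M^{-r}\leq e^2/2$.

Condition on $z_0,\dots,z_{k-1}$. Let $N=R_k(I+S_k)^{-1/2}$ and $\Sigma=NN^*$. Then $0\preceq\Sigma\preceq I$ and $\trn\Sigma=\trn f(S_k)$. For a word $u$ of length $r$, let $V_u$ and $z_u$ be the corresponding products over the times $k,\dots,k+r-1$. Since $\sum_u|z_u|^2=1$,
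\[
I+S_{k+r}=(I+S_k)^{1/2}(I+\Delta)(I+S_k)^{1/2},
\]
where
\[
\Delta=\sum_{u,v}\bar z_uz_v\Gamma_{uv},\qquad\Gamma_{uv}=N^*(V_u^*V_v-\mathbf 1_{u=v}I)N.
\]
We have $\Exp\Delta=0$ and $-I\prec\Delta\preceq M^rI$. On $(-1,M^r]$, we have $\log(1+t)\leq t-c\,t^2$ for some $c>0$. By complex polarization, the functions $\bar z_uz_v$ are linearly independent on the product of spheres. Hence
\[
-\Exp\trn\log(I+\Delta)\geq c\,\Exp\|\Delta\|_2^2\geq c'\sum_{u,v}\|\Gamma_{uv}\|_2^2,
\]
where $c'>0$ depends only on $M$ and $r$. Using $\sum_uV_u^*V_u=M^rI$, we compute
\[
\sum_{u,v}\|\Gamma_{uv}\|_2^2=\Big\|\sum_uV_u\Sigma V_u^*\Big\|_2^2-M^r\|\Sigma\|_2^2\geq M^{2r}(\trn\Sigma)^2-M^r.
\]
Removing the conditioning gives $h_k-h_{k+r}\geq c'M^{2r}(e_k^2-M^{-r})$. If $e_T\geq e$, summing over consecutive blocks yields $\lfloor T/r\rfloor c'M^{2r}e^2/2\leq\log2$. This fails for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
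After rescaling the matrices, the gains and $\gamma$, we may assume $\bar\rho=1$ and $b=1$. For $|w|=T$, let $X_w$ map $x_0$ to $x_w$ under the policy that attains $\Pi_T$, and put $L_w=X_w\Pi_T^{-1}$. The optimal terminal states are orthogonal to the range of $\calB_T$. Together with Lemma~\ref{lem:pi}, this gives, for \emph{every} trajectory,
\begin{equation}\label{eq:kernel}
x_0=\avg_{|w|=T}L_w^\top x_w,\qquad\avg_{|w|=T}L_w^\top L_w=\Pi_T^{-1}\preceq c_0^{-1}I.
\end{equation}
Let $\delta=1/(4\Lambda)$ and $E_w=f(\delta^{-2}L_wL_w^\top)$. Since $t\delta^2/(\delta^2+t^2)\leq\delta/2$,
\begin{equation}\label{eq:small}
\|L_w^\top(I-E_w)\|\leq\delta/2.
\end{equation}
Remark~\ref{rem:calculus} applies to $L_w$ and $E_w$.

\medskip\noindent\emph{Claim 1: For every $t>0$, there is $T$ such that $\lim_n\trn E_w<t^2$ for all $|w|=T$.}

\smallskip\noindent\emph{Proof of Claim 1:}
In the unfolded model, let $\Omega_k=\widehat\Pi_{T-k}^{[k]}$ be the cost-to-go at time $k$, and let $\Psi_i^k$ be the optimal closed-loop matrices. The matrices $V_i^k=\Omega_{k+1}^{1/2}\Psi_i^k\Omega_k^{-1/2}$ satisfy $\avg_iV_i^{k*}V_i^k=I$. Their product $V_w$ along $w$ satisfies $\widehat L_w=V_w\widehat\Pi_T^{-1/2}$.

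For a unitary $M\times M$ matrix $U$, replace $(A_i^{[k]},B_i^{[k]})$ by $\sum_jU_{ij}(A_j^{[k]},B_j^{[k]})$ at one level $k$. This preserves the law of the model, because the modes are independent complex Gaussians. It also preserves all the costs-to-go and gains, which involve this level only through sums $\sum_i[A_i\ B_i]^*\Omega[A_i\ B_i]$. Hence $V_i^k$ becomes $\sum_jU_{ij}V_j^k$. Doing this at every level shows that $V_w$ has the same law as the matrix $R_T$ of Lemma~\ref{lem:pure}. Finally, eventually
\[
\trn f(\delta^{-2}\widehat L_w\widehat L_w^*)\leq(c_0\delta^2)^{-1}\trn f(V_w^*V_w),
\]
so the claim follows from Lemma~\ref{lem:pure}.\hfill$\lrcorner$

\medskip\noindent\emph{Claim 2: For every $\eps'>0$, there are $l,T\geq1$ such that, eventually, for all $|w|=T$,}
\[
\Theta_w\coloneqq\avg_{|v|=l}L_vE_w^2L_v^\top\preceq\eps'I.
\]

\noindent\emph{Proof of Claim 2:}
We unfold $\Theta_w$ and omit hats. The matrices $L_v$ use $l$ consecutive levels, and $E_w$ uses the $T$ levels just below them. So $E_w$ is independent of the $L_v$. Its law is unitarily invariant, as one sees by multiplying the matrices of its top level on the left by a unitary.

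Let $T$ be given by Claim~1, for some $t\in(0,1)$. Eventually, at most $tn$ eigenvalues of $E_w$ exceed $t$. Thus $E_w^2\preceq t^2I+OO^*$, where $O$ is a Haar isometry with $\lceil tn\rceil$ columns, independent of the $L_v$. We need bounds on both terms, with constants $C_l$ that do not depend on $t$ or $T$.

Since $\|L_v\|^2\leq M^l/c_0$, the first term contributes at most $C_lt^2$ to $\|\Theta_w\|$. The second contributes
\[
\big\|\avg_vL_vOO^*L_v^*\big\|=M^{-l}\big\|(O^*L_v^*L_{v'}O)_{v,v'}\big\|.
\]
For any fixed matrix $Y$, with probability tending to one,
\[
\|O^*YO-(\trn Y)I\|\leq C\sqrt t\,\|Y\|.
\]
To see this, apply~\eqref{eq:levy} to the Hermitian and skew-Hermitian parts of $Y$, on a $\frac14$-net of the unit sphere of $\mathbb C^{\lceil tn\rceil}$.

If $v\neq v'$, choose a level where they differ and change the sign of the mode used there by $v$. This preserves the law, changes the sign of $L_v$ and fixes $L_{v'}$. So the deterministic limit of $\trn L_v^*L_{v'}$ is $0$. The limits of $\trn L_v^*L_v$ are all equal by permutation symmetry, hence at most $1/c_0$ by~\eqref{eq:kernel}. Altogether,
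\[
\lim_n\|\Theta_w\|\leq M^{-l}/c_0+C_l(t^2+\sqrt t).
\]
Choose first $l$, then $t$, and then $T$.\hfill$\lrcorner$

\medskip
Apply Claim~2 with $\eps'=c_0/(256\Lambda^5)$, and define $\eps$ by $(1+\eps)^{\max\{l,T\}}=2$. Suppose that a $(\Lambda,\gamma)$-certificate exists with $\gamma\leq1+\eps$.

Select one outgoing edge for each node and label. A word $w$ then leads from $\alpha$ to a node $\alpha w$, with closed-loop product $\Phi_{\alpha,w}$. Put $N_\alpha=P_\alpha^{-1/2}$ and $y=\max_\alpha\|N_\alpha\|_2>0$. For $|w|\leq\max\{l,T\}$, the certificate gives
\[
\Phi_{\alpha,w}N_\alpha=N_{\alpha w}O_{\alpha,w}\quad\text{with}\quad\|O_{\alpha,w}\|\leq2\Lambda.
\]
The vectors $\Phi_{\alpha,w}x_0$ form the trajectory of a causal policy. By~\eqref{eq:kernel},
\begin{equation}\label{eq:recon}
N_\alpha=\avg_{|w|=k}L_w^\top N_{\alpha w}O_{\alpha,w},\qquad k\in\{l,T\}.
\end{equation}
First use~\eqref{eq:recon} with $k=l$. For every node $\beta$ and every $|w|=T$,
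\[
\|E_wN_\beta\|_2^2\leq4\Lambda^2\avg_{|v|=l}\|E_wL_v^\top N_{\beta v}\|_2^2
\leq4\Lambda^2\sum_{\beta'}\trn(N_{\beta'}\Theta_wN_{\beta'})\leq4\Lambda^3\eps'y^2.
\]
Now use~\eqref{eq:recon} with $k=T$, at a node where $\|N_\alpha\|_2=y$, and insert $I=E_w+(I-E_w)$ after $L_w^\top$. Bound the first part by Cauchy--Schwarz and~\eqref{eq:kernel}, and the second by~\eqref{eq:small}. This gives
\[
y\leq c_0^{-1/2}\cdot2\Lambda\cdot2\Lambda^{3/2}\sqrt{\eps'}\,y+\frac\delta2\cdot2\Lambda y=\frac y4+\frac y4,
\]
a contradiction. The last assertion of the theorem follows by taking $\gamma=1$ and using Theorem~\ref{thm:threshold}(i).
\end{proof}

\section{Conclusion}

For large Gaussian switched systems with exchangeable modes, one Riccati equation asymptotically solves the min-max control problem whenever its value stays bounded. The resulting gain is stabilizing under arbitrary switching from every state, and nearly optimal from typical states. For independent modes, we found the limiting optimal growth rate and the stabilizability threshold. Below that threshold, graphs of dimension-free size certify the controller, but their size must diverge as the threshold is approached.

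These results are asymptotic, and they give no rate of convergence in $n$. They also leave open the optimal cost at exceptional initial states, general cost weights, and models with a deterministic nominal part or non-exchangeable modes. In the last two cases, the symmetry between switching sequences that drives our proof is lost.

\end{document}
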